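# Anchored Motif Mining in Multidimensional Time Series: Contrast Bounds That Improve with the Window Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A motif of a multidimensional time series is a pair of windows that are similar in some unknown subset of the dimensions. For a series of length $n$, Ceccarello, Monaco and Silvestri bound the cost of finding the exact top-$k$ motifs by $O(n^{1+1/c}\log\frac1\delta+Lk)$ distance computations. Here $c$ is the contrast of the input, $\delta$ is the failure probability, and $L$ is the number of hash repetitions.

We show that the overlap between windows gives a polynomial saving in the window length $w$. Assume a constant number of dimensions, polynomially bounded integer values, and contrast $c\ge1+\varepsilon$, measured in the distance that ranks the motifs. Our algorithm finds the exact top-$k$ motifs with probability $1-\delta$. In expectation it uses $O(n+\log\frac1\delta)$ distance computations and
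$$O\Big(n^{\varepsilon}\Big(n+(n/\sqrt w)^{1+\frac1{2c^2-1}}\Big)\log\tfrac1\delta\Big)$$
other operations. Both counts are almost linear once $w\ge n^{1/c^2}$. For fixed $c$ and $w=n^{\Omega(1)}$, they are polynomially below the cost of applying optimal data-dependent hashing to all windows. The main tool is a worst-case reduction from z-normalized windows to closest pair instances with $n^{1+o(1)}/\sqrt w$ points in total.

## 1 Introduction

Repeated shapes in synchronized signals often involve only a few of the signals. Given a series of length $n$ with $D$ dimensions, top-$k$ motif mining asks for the $k$ most similar pairs of length-$w$ windows, where each pair is compared on its $d$ best dimensions.

The MOMENTI algorithm of Ceccarello, Monaco and Silvestri [8] avoids comparing all pairs by using Locality Sensitive Hashing (LSH). Its main theorem has exponent $1+1/c$, where the contrast $c$ compares the $n$-th closest pair with the $k$-th motif. Better hashing suggests the exponent $1+\rho$, where
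$$\rho=\rho(c)=\frac1{2c^2-1},$$
and on general point sets this value of $\rho$ is optimal in the standard hashing models [3, 4].

The windows of a series are not a general point set, since consecutive ones share all but one value. We would like a single point to stand for many windows. Two things make this difficult in the worst case. Every window has its own normalization, and the values entering and leaving a window can be much larger than the motif distance. We overcome both without any smoothness or randomness assumption.

All our results assume that $D$ is constant and that the values are polynomially bounded integers.

- **Exact motifs (Theorem 5.8).** If $c\ge 1+\varepsilon$, we find the top-$k$ motifs with $O(n^\varepsilon(n+(n/\sqrt w)^{1+\rho})\log\frac1\delta)$ expected operations, plus $O(\nu+\log\frac1\delta)$ expected distance computations. Here $\nu<n$ counts the pairs whose distance is at most $1+\varepsilon/2$ times that of the $k$-th motif. The algorithm need not know $c$. Our contrast is that of [8] when $d=1$, and Section 3.1 explains the difference when $d\ge2$.
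- **A gap in the largest selected distance (Theorem 6.1).** Under the gap condition used in the proof of [8], with a known constant gap $c>1$, we obtain $O(n^{1+\varepsilon}(n/w)^{\rho}\log\frac1\delta)$ operations and distance computations.
- **A general reduction (Theorem 6.2).** Any algorithm with exponent $\beta$ for the $c$-approximate Euclidean closest pair between two sets gives a $(c+o(1))$-approximate top motif in total time $n^{o(1)}(n+(n/\sqrt w)^\beta)$. This needs no assumption on the contrast.

The results are asymptotic. The hidden factors are large, and we make no claim about practical performance.

**Organization.** Sections 2 and 3 cover earlier work and background. Section 4 presents the algorithm, Section 5 analyzes it, and Section 6 proves the two extensions.

## 2 Related Work

The multidimensional matrix profile [16] finds exact motifs in quadratic time. Quick-Motif [13] prunes pairs of windows in batches. ATTIMO [7] and its multidimensional successor MOMENTI [8] use LSH and give probabilistic guarantees. Panache [14] hashes spectral features across many window lengths, and its recall is evaluated empirically.

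For Euclidean near neighbor search, the exponent $1/c$ of Datar et al. [11] was lowered to $1/c^2$ by Andoni and Indyk [2], and then to $\rho(c)$ by Andoni and Razenshteyn [4]. For $c$ near 1, the polynomial method is faster on offline problems [1]. Applying [4] to sketches of all windows costs $n^{1+\rho+o(1)}$, whatever their length. Gourdel et al. [12] take this route for common substrings under the Hamming distance.

The closest precedent for our reduction is due to Charalampopoulos et al. [9]. They find common substrings of length at least $w$ with few mismatches by choosing $O(n/\sqrt w)$ anchors from a difference cover [6] and extending to the left and right. We borrow this plan. Their overhead comes from the heavy-path technique of Cole et al. [10] and is exponential in the number of mismatches. Our Lemma 5.3 also uses a heavy/light argument, but it handles Euclidean distances at any scale.

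Two further ingredients are adapted from earlier work. The sketch of Lemma 3.3 is the doubling construction used by Uznański [15]. The join of Lemma 5.5 follows the scheme of [3, 4], which alternates between removing dense clusters and applying Gaussian filters. Its output sensitivity uses the principle, found in [5], that duplicates are cheap when no pair collides much more often than the pairs being sought. We prove both lemmas in the form we need.

## 3 Preliminaries

### 3.1 Time Series and Motifs

The input consists of sequences $T^1,\dots,T^D$, each of $n$ integers of magnitude $n^{O(1)}$, padded with zeros outside $[1,n]$. The number $D$ is constant. We assume that no window is constant in any dimension, so that z-normalization is defined. Throughout, $n$ is sufficiently large, logarithms are binary, and
$$\eta=1/\log n,\qquad\theta=\eta^2 .$$

For a *position* $1\le a\le n-w+1$, restrict $T^f$ to $[a,a+w)$, subtract the mean, and scale to unit norm. Extend the result by zeros to a vector $z_a^f\in\mathbb R^{\mathbb Z}$. To compare windows we move them to the common *frame* $[-w,w)$. For an *offset* $0\le t<w$, put
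$$z^f_{p,t}(i)=z^f_{p-t}(p+i).$$
This vector is supported on $[-t,w-t)$. The distance in dimension $f$ is
$$\operatorname{dist}^f(a,b)=\|z^f_{a+t,t}-z^f_{b+t,t}\|,$$
which does not depend on $t$. It is the usual z-normalized distance divided by $\sqrt w$. As in [8],
$$\operatorname{dist}_d(a,b)=\min_{|F|=d}\sum_{f\in F}\operatorname{dist}^f(a,b),$$
and $\operatorname{dist}^{\max}_d(a,b)$ is the largest term of the minimizing sum. Equivalently, it is the $d$-th smallest of the $D$ distances.

Every nonzero distance is at least some computable $R_{\min}=n^{-O(1)}$. Indeed, each normalized window is proportional to an integer vector of norm $n^{O(1)}$, and the angle between non-parallel integer vectors $x,y$ has sine at least $1/(\|x\|\|y\|)$.

**Definition 3.1.** A *pair* always means a non-trivial pair of positions $(a,b)$, that is, one with $b-a>w/2$. Given the motifs selected so far, a position is *live* if it is more than $w/2$ away from all their positions. A pair is live if both its positions are. The next *motif* is the live pair minimizing $\operatorname{dist}_d$, with ties broken lexicographically. We assume that $k$ motifs exist, and write $R_k$ for the distance of the $k$-th.

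**Definition 3.2.** Let $\bar R$ be the $n$-th smallest value of $\operatorname{dist}_d$ over all pairs, or $\infty$ if there are fewer than $n$ pairs. When $\bar R>0$, the *contrast* is $c=\bar R/R_k$, possibly infinite.

The contrast $c_0$ of [8] is the ratio of $\operatorname{dist}^{\max}_d$ on the same two pairs. Thus $c=c_0$ when $d=1$, and $c\ge c_0/d$ always.

For $d\ge2$, the value $c_0$ alone does not control the pairs after the $n$-th. For example, the selected distances could be $(1,1)$ for the $k$-th motif, $(0,2.01)$ for the $n$-th pair, and $(1.01,1.01)$ for all later pairs, in suitable units. The proof in [8] therefore implicitly uses the following condition, with $c=c_0$:

> **(G)** For some $r>0$, the top-$k$ motifs have $\operatorname{dist}^{\max}_d\le r$, and at most $n$ pairs have $\operatorname{dist}^{\max}_d<cr$.

Our main theorem uses Definition 3.2, and Theorem 6.1 treats (G).

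We work on a real RAM with rounding, square roots, and uniform and Gaussian sampling. A *distance computation* is an exact evaluation of $\operatorname{dist}_d$, and takes $O(w)$ time. We count these separately from all other operations.

### 3.2 Hashing and Sketching

We use three standard facts.

**Projections.** Consider the hash function $\lfloor(\langle g,x\rangle+b)/r\rfloor$ of [11], with $g$ standard Gaussian and $b$ uniform in $[0,r]$. Two points at distance $u$ are separated with probability at most $u/r$, and collide with probability at most $r/u$.

**Filters.** Let $\tau$ be the probability that a standard Gaussian exceeds $\xi\ge1$. Let $\Lambda(\alpha)$ be the probability that two standard Gaussians with correlation $\alpha$ both exceed $\xi$. The function $\Lambda$ is nondecreasing by Slepian's inequality. Uniformly for $\alpha\in[0,1]$,
$$\Lambda(\alpha)=\tau^{2/(1+\alpha)}e^{\pm O(\xi)}.\tag{1}$$
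To see this, write the two variables as $u+v$ and $u-v$, with $u,v$ independent and $\operatorname{Var}u=(1+\alpha)/2$. Then $\Pr[u>\xi+1]\Pr[|v|\le1]\le\Lambda(\alpha)\le\Pr[u>\xi]$.

**Johnson–Lindenstrauss.** A matrix with $m$ rows and independent $\mathcal N(0,1/m)$ entries preserves the norm of a fixed vector within a factor $1\pm\zeta$, except with probability $2e^{-\Omega(\zeta^2m)}$, for $0<\zeta<1$.

Call a vector on the frame *basic* if it equals $(T^f(p+i)-\mu)/\sigma$ for $i$ in some interval and vanishes elsewhere. Here $p\in[1,n]$, and $\mu,\sigma$ are the mean and the centered norm of some non-constant stretch of $T^f$. Prefix sums give $\mu$ and $\sigma$ in constant time.

**Lemma 3.3.** *In time $n\operatorname{polylog}n$ we can sample a linear map $G$ into $\mathbb R^m$, with $m=\operatorname{polylog}n$, that can be evaluated on any basic vector in polylogarithmic time. With probability at least $1-n^{-6}$ it is accurate, meaning that $\|Gx\|=(1\pm\theta)\|x\|$ for every signed sum $x$ of at most six basic vectors.*

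*Proof.* Pad the frame to length $2^h$. Let $G_0$ embed $\mathbb R$ isometrically in $\mathbb R^m$. Define $G_j(x,x')=M_j(G_{j-1}x,G_{j-1}x')$, where the $M_j$ are independent $m\times2m$ Johnson–Lindenstrauss matrices, and let $G=G_h$.

There are $n^{O(1)}$ signed sums. Given $M_1,\dots,M_{j-1}$, they supply $n^{O(1)}$ fixed inputs to $M_j$. For a suitable $m=O(\theta^{-2}\log^3n)$, all these inputs at all levels are preserved within $1\pm\theta/(2h)$ with the required probability. Induction on $j$ gives accuracy.

By doubling, precompute $G_j$ on the all-ones vector and on every length-$2^j$ stretch of each padded $T^f$. For a basic vector, the recursion then expands only the $O(h)$ nodes that straddle an endpoint of its interval. ∎

## 4 Algorithm

The algorithm tries geometrically increasing radii $R$. At each radius it builds a small index of the live pairs, searches it, and selects the motifs of distance at most $R$.

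**Index construction.** Fix $R>0$ and a set $F$ of $d$ dimensions. An *instance* is a pair $(X,Y)$ of sets of points $x=(x_f)_{f\in F}$, with $x_f\in\mathbb R^m$. Its *size* is $|X|+|Y|$, and the elements of $X\times Y$ are its *cross pairs*.

**Definition 4.1.** An *index* for $(F,R)$ is a random collection of instances. Every cross pair *represents* a nonempty set of live pairs, which can be listed in constant time per pair. We require the following.

- **(I1)** The total size is at most $n^{1+o(1)}/\sqrt w$, and each pair is represented at most $n^{o(1)}$ times.
- **(I2)** If $(x,y)$ represents $(a,b)$, then for all $f\in F$,
$$\big|\,\|x_f-y_f\|-\operatorname{dist}^f(a,b)\big|\le O(\theta)\big(\operatorname{dist}^f(a,b)+R\big).$$
- **(I3)** Each live pair with $\operatorname{dist}^f\le R$ for all $f\in F$ is represented with probability at least $1/2$.

Section 5.1 builds such an index in time $n^{1+o(1)}$.

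**Index traversal.** We use weights to turn a sum of distances into one Euclidean distance. A *weight vector* $(\lambda_f)_{f\in F}$ consists of positive multiples of $\eta$ with sum at most $1+d\eta$. There are polylogarithmically many weight vectors. Put
$$\psi_\lambda(x)=\frac1{(1+\eta)R}\Big(x_f/\sqrt{\lambda_f}\Big)_{f\in F}\in\mathbb R^{dm}.$$
The procedure JOIN of Section 5.2 reports the cross pairs whose images are within distance 1. It takes a constant guess $\hat c>1$ for the contrast. The guess affects its running time but not its recall guarantee.

> **Algorithm 1 (one run, with guess $\hat c$).**
>
> 1. Sample $G$, and mark all positions live.
> 2. For each $F$, sort the positions $a$ by the key $(Gz^f_{a,0})_{f\in F}$. The candidates are the pairs with equal keys. Call SELECT$(0)$.
> 3. For each $R=R_{\min}(1+\eta)^i\le4d$, with $i=0,1,\dots$, perform a round:
>    - For each $F$, build $\lceil6\log n\rceil$ independent indices for $(F,R)$.
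>    - For every instance and every $\lambda$, run JOIN on the images under $\psi_\lambda$.
>    - The candidates are the pairs represented by the reported cross pairs. Call SELECT$(R)$.
>
> SELECT$(R)$ computes the distances of the candidates. It scans those of distance at most $R$ in increasing order, breaking ties lexicographically, and selects each one that is still live. The run returns as soon as it has selected $k$ motifs.

The full algorithm interleaves independent runs with different guesses, as described in the proof of Theorem 5.8.

## 5 Analysis

### 5.1 Index Construction and Size

We first show that a normalized window, left in place, changes substantially only a few times while it slides by $w$ positions.

**Lemma 5.1.** *In time $n\operatorname{polylog}n$ the positions can be partitioned into intervals, called blocks, with two properties. Any $w$ consecutive positions meet at most $\operatorname{polylog}n$ blocks. Any $a,a'$ in one block satisfy $|a-a'|\le\theta^2w$ and $\|z_a^f-z_{a'}^f\|\le\theta^2$ for all $f$.*

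*Proof.* It suffices to treat one dimension and take a common refinement. Let $\kappa=\theta^4/36$. If $\kappa w<2$, use singletons. Otherwise, cut the positions into segments of length $\lfloor\kappa w\rfloor$, the last possibly shorter.

Fix a segment. Let $C$ be the intersection of its windows and let $\mu$ be the mean of $T^f$ on $C$. Let $u_a$ be $T^f-\mu$ restricted to $[a,a+w)$. This vector sums to zero on $C$ and has at most $\kappa w$ other entries. By Cauchy–Schwarz, centering it on its window moves it by at most $\sqrt\kappa\|u_a\|$. The inequality
$$\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|\le\frac{2\|u-v\|}{\|u\|}\tag{2}$$
then shows that $z_a^f$ is within $2\sqrt\kappa$ of $u_a/\|u_a\|$.

Write $\|u_a\|^2=E^-(a)+E^+(a)$, where $E^-$ is the contribution of the entries to the left of $C$. Along the segment, $E^-$ is nonincreasing and $E^+$ is nondecreasing. Each is either zero or in $[w^{-2},n^{O(1)}]$. So we can cut the segment into $O(\kappa^{-1}\log n)$ blocks, on each of which both quantities vary by a factor of at most $1+\kappa$. For $a<a'$ in one block,
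$$\|u_a-u_{a'}\|^2=E^-(a)-E^-(a')+E^+(a')-E^+(a)\le\kappa\|u_a\|^2 .$$
Using (2) again gives $\|z_a^f-z_{a'}^f\|\le6\sqrt\kappa=\theta^2$. Finally, $w$ consecutive positions meet $O(1/\kappa)$ segments. ∎

This additive error is too large when $R$ is small. In that case we normalize both windows on a common set of coordinates, which causes only a relative error.

For $x\in\mathbb R^w$ and a set $C$ of coordinates, let $Ax$ be $x$ minus its mean on $C$. Let $\Pi x$ equal $Ax$ on $C$ and zero elsewhere, and put $N_C(x)=Ax/\|\Pi x\|$. Adding a constant to $x$, or multiplying it by a positive number, leaves $N_C(x)$ unchanged.

**Lemma 5.2.** *Suppose that $C$ omits at most $\theta^2w$ coordinates. Let $x,y$ be zero-sum unit vectors, each of norm at most $5\theta$ outside $C$. Then $\|N_C(x)-N_C(y)\|=(1\pm O(\theta))\|x-y\|$.*

*Proof.* For a zero-sum vector $u$, the sum on $C$ is minus the sum outside $C$. Hence $\|Au-u\|\le2\theta\|u\|$. In particular, $\|x-\Pi x\|$ and $\|y-\Pi y\|$ are at most $7\theta$.

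The map $\Pi$ is an orthogonal projection, so $\|\Pi x\|^2=1-\|x-\Pi x\|^2$, and likewise for $y$. Thus $\|\Pi x\|$ and $\|\Pi y\|$ are $1-O(\theta)$, and their squares differ by at most $14\theta\|x-y\|$. Now write
$$N_C(x)-N_C(y)=\frac{A(x-y)}{\|\Pi x\|}+\Big(\frac1{\|\Pi x\|}-\frac1{\|\Pi y\|}\Big)Ay .$$
The first term is within $O(\theta)\|x-y\|$ of $x-y$. The second has norm $O(\theta)\|x-y\|$. ∎

The next lemma deals with large values that enter and leave a window. It will give each string a short list of references, such that two strings with close prefixes share a reference that is close to both on that prefix. One list serves all prefix lengths.

**Lemma 5.3.** *Let $P$ be a set of at most $n^2$ objects with pseudometrics $0=\ell_0\le\ell_1\le\dots\le\ell_w$. Suppose that for each $t$ and each object we can compute, in polylogarithmic time, a sketch in $\mathbb R^{m'}$, where $m'=\operatorname{polylog}n$ and sketch distances are within a factor 2 of $\ell_t$.*

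*Given $r>0$, in time $|P|n^{o(1)}$ we can give each object a list of $n^{o(1)}$ references from $P$, such that the following holds for some $\Gamma=\operatorname{polylog}n$. Whenever $\ell_t(s,s')\le r$, with probability at least $3/4$ the lists of $s$ and $s'$ share a reference $o$ with $\ell_t(s,o)\le\Gamma r$ and $\ell_t(s',o)\le\Gamma r$.*

*Proof.* Repeat $\ell_w$ so that there are $2^h$ pseudometrics. For any $t$, we can partition objects by placing a randomly shifted grid of side $8hr\sqrt{m'}$ on their sketches. Objects with $\ell_t\le r$ are separated with probability at most $1/(4h)$. Every cell has $\ell_t$-diameter at most $(\Gamma-1)r$, where $\Gamma=16hm'+1$.

We recurse on calls $(P',I)$, where $P'\subseteq P$ is nonempty and $I$ is a dyadic interval, starting from $(P,[0,2^h))$. The invariant is that $P'$ has diameter at most $(\Gamma-1)r$ under $\ell_{\min I}$. Put $Q=2^{\sqrt{\log n}}$.

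If $|I|=1$, add one member of $P'$ to the lists of all members. Otherwise, let $I_0$ and $I_1$ be the lower and upper halves of $I$, and proceed as follows.

1. Partition $P'$ with a fresh grid for $\ell_{\min I_1}$. A cell is *heavy* if it has more than $|P'|/Q$ members, and *light* otherwise.
2. Add one representative of each heavy cell to the lists of all members of $P'$.
3. Recurse on each cell with $I_1$, and on the union of the light cells with $I_0$.

These steps preserve the invariant.

*Cost.* An object in a heavy cell enters one subcall. An object in a light cell enters two, and the subcall on its own cell has at most $|P'|/Q$ members. A chain of calls containing a given object is determined by its length and by the levels at which it enters the subcall on its own light cell. There are at most $\log_Q|P|\le2\sqrt{\log n}$ such levels. The object therefore belongs to at most $(h+1)^{1+2\sqrt{\log n}}=n^{o(1)}$ calls, each of which adds at most $Q$ references.

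*Guarantee.* Suppose that $\ell_t(s,s')\le r$. Follow the calls that contain both objects and have $t\in I$.

If $t\in I_1$, then $\ell_{\min I_1}(s,s')\le r$. The objects continue together except with probability $1/(4h)$.

If $t\in I_0$, they continue together unless one of them, say $s$, is in a heavy cell. In that case the representative $o$ of the cell is on both lists, and
$$\ell_t(s,o)\le\ell_{\min I_1}(s,o)\le(\Gamma-1)r.$$
The triangle inequality gives the bound for $s'$.

If the objects reach $I=\{t\}$, the invariant supplies the reference. The total failure probability is at most $1/4$. ∎

**Lemma 5.4.** *If $G$ is accurate, then for any $F$, any $R>0$, and any set of motifs selected so far, an index for $(F,R)$ can be built in time $n^{1+o(1)}$.*

*Proof.* **Anchors.** Let $v=\lfloor\sqrt w\rfloor$. The *anchors* are the elements of
$$\mathcal A=\{p\in[1,n]:p\bmod v=0\},\qquad\mathcal B=\{p\in[1,n]:p\bmod v^2<v\}.$$
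There are $O(n/\sqrt w)$ of them. For any $(a,b)$, exactly one of any $v^2$ consecutive integers $t$ satisfies both $(a+t)\bmod v=0$ and $(b+t)\bmod v^2<v$. So between one and four offsets $t\in[0,w)$ have $a+t\in\mathcal A$ and $b+t\in\mathcal B$.

Each selected position excludes an interval of length about $w$, so any $w$ consecutive positions meet $O(1)$ maximal live intervals. Fix an anchor $p$. By Lemma 5.1, the offsets $t$ for which $p-t$ is live split into $\operatorname{polylog}n$ dyadic intervals $J$, each with $p-J$ inside one block. Call these intervals the *atoms* of $p$.

We will give each anchor $n^{o(1)}$ *items*. An item consists of a label, a nonempty subinterval of an atom, and a point $x=(x_f)_{f\in F}$. The items will have two properties.

- **(a)** If items of $p$ and $p'$ have the same label and both their intervals contain $t$, then their points satisfy the estimate (I2) for $(p-t,p'-t)$.
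- **(b)** If $(p-t,p'-t)$ is live and has $\operatorname{dist}^f\le R$ for all $f\in F$, then two such items exist with probability at least $1/2$.

**Items when $R\ge\theta$.** For each atom $J$ of $p$, create an item with interval $J$ and point $x_f=Gz^f_{p,\min J}$. All items have the same label. Property (b) holds with certainty. Property (a) follows from Lemma 5.1 and the accuracy of $G$, since $2\theta^2\le2\theta R$.

**Items when $R<\theta$.** We use three steps.

*Step 1: fix the normalization.* For a dyadic interval $I$ with $\max I-\min I\le\theta^2w$, let $C_I=[-\min I,\,w-\max I)$. For every $t\in I$, this is a subset of $[-t,w-t)$ that omits at most $\theta^2w$ coordinates.

A *track* is a triple $(p,J,I)$, where $J$ is an atom of $p$, the interval $I\supseteq J$ is as above, and $z^f_{p,\min J}$ has norm at most $4\theta$ outside $C_I$ for all $f\in F$. Prefix sums test this condition. Each anchor has $\operatorname{polylog}n$ tracks. By Lemma 5.1, the norm of $z^f_{p,t}$ outside $C_I$ is at most $5\theta$ for every $t\in J$.

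The *string* $s=(s^f)_{f\in F}$ of the track is defined on the whole frame by
$$s^f(i)=(T^f(p+i)-\mu)/\sigma,$$
where $\mu$ and $\sigma$ are the mean and centered norm of $T^f$ on $p+C_I$. For $t\in J$, its restriction to $[-t,w-t)$ is $N_{C_I}(z^f_{p,t})$. Consider tracks $(p,J,I)$ and $(p',J',I)$ with strings $s$ and $s'$. For all $t\in J\cap J'$, Lemma 5.2 gives
$$\big\|(s^f-s'^f)|_{[-t,w-t)}\big\|=(1\pm O(\theta))\operatorname{dist}^f(p-t,p'-t).\tag{3}$$

In the situation of (b), two such tracks exist. The atoms $J$ of $p$ and $J'$ of $p'$ that contain $t$ are dyadic, hence nested. Say $J\subseteq J'$, the other case being symmetric, and take $I=J'$. The vector $z^f_{p',t}$ is within $\theta^2$ of $z^f_{p',\min I}$, which vanishes to the left of $C_I$. It is also within $\theta^2$ of $z^f_{p',\max I}$, which vanishes to the right of $C_I$. So it has norm at most $2\theta^2$ outside $C_I$. Consequently, both $z^f_{p',\min J'}$ and $z^f_{p,\min J}$ have norm at most $3\theta^2+R\le4\theta$ there.

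*Step 2: subtract references.* Apply Lemma 5.3 twice to the strings of all tracks, with $r=2\sqrt d\,R$. The first application uses the pseudometrics $\|(s-s')|_{[-t,0)}\|$, and the second uses $\|(s-s')|_{[0,t)}\|$. These norms run over all dimensions in $F$, and $G$ supplies the sketches.

For a string $s$, a reference $o$ on its first list, and a reference $o'$ on its second, define the *residual* $e$ to be $s-o$ on $[-w,0)$ and $s-o'$ on $[0,w)$. Give it the label $(I,o,o')$. Residuals with equal labels satisfy
$$e-e'=s-s'.\tag{4}$$

In the situation of (b), equation (3) shows that the two strings are within $r$ on $[-t,w-t)$. So with probability at least $1/2$ they have residuals with a common label, each of norm at most $\Gamma r$ on $[-t,0)$ and on $[0,w-t)$.

*Step 3: cut the offsets into pieces.* For each residual $e$, we find offsets $0=t_0<t_1<\cdots$. Given $t_j\le w$, consider the predicate on $t\in[t_j,w]$ saying that the sketch of $e|_{[-t,-t_j)}$ has norm at most $\theta R$. It is true at $t_j$, and we declare it false at $w+1$. Even though it need not be monotone, binary search finds a value $t_{j+1}$ where it is false and such that it is true at $t_{j+1}-1$. By accuracy,
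$$\|e|_{[-(t_{j+1}-1),-t_j)}\|\le2\theta R,$$
and if $t_{j+1}\le w$, then also
$$\|e|_{[-t_{j+1},-t_j)}\|\ge\theta R/2.$$

Call the intervals $[t_j,t_{j+1})$ *left pieces*. Squared norms add over disjoint intervals. Hence the first $\lceil(2\Gamma r/(\theta R))^2\rceil+1=\operatorname{polylog}n$ pieces contain every $t$ with $\|e|_{[-t,0)}\|\le\Gamma r$, and we generate only these. Construct *right pieces* for the parameter $w-t$ in the same way.

For each left piece and each right piece, take the interval of all $t\in J$ such that $t$ is in the former and $w-t$ is in the latter. If this interval is nonempty, let $t^*$ be its first offset. Create an item with this interval, the label of $e$, and the point
$$x_f=G\big(e^f|_{[-t^*,w-t^*)}\big).$$
The argument of $G$ is a signed sum of three basic vectors.

Replacing $t^*$ by any other offset of the interval changes that argument by at most $4\theta R$. Together with (3), (4) and accuracy, this proves (a). The conclusion of Step 2 and the number of pieces generated give (b). Each anchor has $n^{o(1)}$ items.

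**Instances.** Take an item of $p\in\mathcal A$ with interval $U$ and an item of $p'\in\mathcal B$ with interval $U'$. Call them *compatible* if their labels agree and
$$\min U\le\max U',\qquad\min U'\le\max U,\qquad p+\lfloor w/2\rfloor<p'.$$
Compatible items represent the live pairs $(p-t,p'-t)$ for $t\in U\cap U'$.

The relation $i<j$ on $O(\log n)$-bit integers is a disjoint union of Cartesian products, one for each possible longest common binary prefix. Each integer occurs in $O(\log n)$ of these products. Apply this decomposition to the three inequalities within each label. It partitions the compatible pairs into products $X\times Y$, with each item in $O(\log^3n)$ of them. These products are the instances.

Property (I1) follows from the counts of anchors, items and offsets. Properties (I2) and (I3) follow from (a) and (b). ∎

### 5.2 Cost of the Join

An index can contain far more close cross pairs than points. We therefore need a join whose cost is additive in the number of close pairs. This is possible when no cross pair is much closer than the search radius.

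**Lemma 5.5.** *Fix an integer $q\ge1$ and constants $c>1$ and $\varepsilon\in(0,1)$, and let $n^\varepsilon\le S\le n^2$. Let $X,Y$ contain $N\le S$ points in total. Each point is a tuple of $q$ Euclidean vectors of polylogarithmic dimension, and the distance between points is $\max_f\|x_f-y_f\|$. Call a cross pair near if its distance is at most 1, and close if its distance is less than $c$. Let $M$ be the number of close pairs.*

*There is a procedure JOIN that, given $c$ and $S$, reports only near pairs, and reports each with probability at least $1-n^{-6}$. Its expected time is*

1. *$O(n^\varepsilon S^{\rho(c)}(N+M))$ in general;*
2. *$O(n^\varepsilon(S^{\rho(c)}N+M))$ if $q=1$ and all cross pairs have distance at least $1-O(\eta)$.*

*Proof.* Let $\gamma>0$ be a small constant. The constants in the expressions $O(\gamma)$ below do not depend on $\gamma$. We describe one trial, which finds any given near pair with probability at least $n^{-O(\gamma)}$.

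**Bounding the norms.** View each point as one concatenated vector. Bucket the points by $\lceil5\log n\rceil$ independent projection hashes of width $\sqrt q/\gamma$, and put $\Delta=2\sqrt q/\gamma$. A near pair shares a bucket with probability at least $(1-\gamma)^{\lceil5\log n\rceil}=n^{-O(\gamma)}$. The probability that any two points more than $\Delta$ apart share a bucket is at most $n^4\cdot n^{-5}$.

In each bucket, translate one point to the origin and discard the points of norm greater than $\Delta$. A near pair survives with probability at least $n^{-O(\gamma)}$. We run the following recursion on every bucket.

**The recursion.** Let $K$ be a constant fixed below, and put
$$\tau=S^{-1/K},\qquad Q=\lceil10\tau^{-1}\ln n\rceil.$$
Let $\xi=\Theta(\sqrt{\log n})$ be the Gaussian threshold with tail probability $\tau$.

A node holds two nonempty point sets and one subspace $Z_f$ for each factor, with an orthonormal basis. Initially every $Z_f$ is zero. Let $x_f^\perp$ be the component of $x_f$ orthogonal to $Z_f$. Let $\hat x_f$ be its unit direction, or zero if $x_f^\perp=0$. A node reached after $K$ filter steps checks all its cross pairs. Any other node does the following.

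*Split.* Round $\|x_f^\perp\|$ and the coordinates of $x_f$ in $Z_f$ down to multiples of $\eta$. Divide both point sets into classes by these values, and treat each pair of classes $(X',Y')$ separately. The rounded values give numbers $A_f\ge B_f\ge0$ such that, on $X'\times Y'$,
$$\|x_f-y_f\|^2=A_f-B_f\langle\hat x_f,\hat y_f\rangle\pm\zeta,\qquad\zeta=O(\eta).\tag{5}$$
Here $B_f$ is twice the product of the two rounded norms. The number $A_f$ is the sum of their squares plus the squared distance between the rounded coordinates.

If $A_f-B_f>1+\zeta$ for some $f$, there is no near pair and we discard $(X',Y')$. Otherwise, call $f$ *active* if $B_f>\gamma$. Call $x$ and $y$ *correlated* if $|\langle\hat x_f,\hat y_f\rangle|>\gamma$ for some active $f$.

*Pivot.* Sample $Q$ pivots uniformly and independently from $Y'$. Assign each $x\in X'$ that is correlated with a pivot to one witnessing pair $(y,f)$. For each $(y,f)$, create a *pivot child* on the assigned points and $Y'$, with $\hat y_f$ added to $Z_f$. Let $X_0$ be the set of unassigned points.

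*Scan or filter.* If $A_f\le c^2(1-2\gamma)$ for every active $f$, check all of $X_0\times Y'$. Otherwise, choose an active $f$ that violates this bound, and put
$$\alpha=\frac{A_f-1-\zeta}{B_f},\qquad L=\lceil1/\Lambda(\alpha)\rceil .$$
For each of $L$ independent standard Gaussian vectors $g$, create a *filter child*. It keeps the points of $X_0$ and of $Y'$ whose direction in factor $f$ has inner product greater than $\xi$ with $g$.

**Depth.** When a point $x\in X'$ enters a pivot child for factor $f$, it has $\|x_f^\perp\|>\gamma/(2\Delta)$, because $f$ is active. The step multiplies $\|x_f^\perp\|^2$ by less than $1-\gamma^2$. This norm starts at no more than $\Delta$ and never increases. So every path has at most $H$ pivot steps, where $H$ depends only on $q$ and $\gamma$.

Set $K=\lceil H/\gamma\rceil$. The depth and the dimensions of the $Z_f$ are then constant, and each node has $\operatorname{polylog}n$ classes. Moreover, $Q^H\le n^{O(\gamma)}$ and $1/\tau\le n^{O(\gamma)}$.

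At a filter step, $\alpha\le1$ because the pair of classes was not discarded. Since $B_f\le A_f$ and $A_f>c^2(1-2\gamma)$,
$$\alpha\ge1-\frac{1+\zeta}{A_f}\ge1-\frac1{c^2}-O(\gamma)>0.$$
As $2/(2-1/c^2)=1+\rho$, equation (1) gives
$$L\le\tau^{-1-\rho-O(\gamma)}.\tag{6}$$

**Recall.** A near pair in a node is checked, enters a pivot child, or reaches a filter step. In the last case, (5) shows that its correlation in factor $f$ is at least $\alpha$. It then enters some filter child with probability at least $1-1/e$. So the recursion finds it with probability at least $2^{-K}$.

**Cost of the scans.** Call $x\in X'$ *popular* if it is correlated with more than $\tau|Y'|$ points of $Y'$. A popular point remains in $X_0$ with probability at most $(1-\tau)^Q\le n^{-10}$.

When $X_0\times Y'$ is scanned, all its uncorrelated pairs are close. Indeed, by (5) the squared distance in an active factor is at most $(1+\gamma)A_f+\zeta<c^2$. In an inactive factor it is at most $A_f+B_f+\zeta\le1+2\gamma+2\zeta<c^2$. Thus every unpopular point of $X_0$ is close to at least half of $Y'$. The expected number of scanned pairs is at most one plus twice the number of close pairs in $X'\times Y'$.

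**Total cost.** We track three quantities of a node. The table bounds the expected total of each quantity over all children of one kind, as a multiple of its value at the parent.

| Quantity | Pivot children | Filter children |
|---|---|---|
| points | $Qn^{o(1)}$ | $\tau^{-\rho-O(\gamma)}$ |
| cross pairs | $1$ | $\tau^{1-\rho-O(\gamma)}$ |
| close pairs | $1$ | $\tau^{-\rho-O(\gamma)}$, or $n^{o(1)}$ in case 2 |

The pivot column holds because a node has $Qn^{o(1)}$ pivot children and each cross pair enters at most one of them.

For the filter column, each point passes a given filter with probability $\tau$. With (6), this gives the first row and the general bound in the last row.

For the middle row, the bound on popular points shows that $X_0\times Y'$ has at most $2\tau|X'||Y'|$ correlated pairs in expectation. Each passes a filter with probability at most $\tau$. Any other pair passes with probability at most $\Lambda(\gamma)\le\tau^{2-O(\gamma)}$. The multiplier is therefore at most $L\tau^{2-O(\gamma)}$.

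In case 2, equation (5) and $B_f>\gamma$ show that every cross pair has correlation at most $\alpha+o(1)$. By (1), it enters at most $L\Lambda(\min\{1,\alpha+o(1)\})=n^{o(1)}$ filter children in expectation.

There are only constantly many sequences of at most $H$ pivot steps and $K$ filter steps. Multiplying the entries along each sequence and using $\tau^{-K}=S$, we obtain these expected totals over all buckets:

- All nodes together contain at most $n^{O(\gamma)}S^\rho N$ points.
- The nodes reached after $K$ filter steps contain at most $n^{O(\gamma)}S^{\rho-1}N^2\le n^{O(\gamma)}S^\rho N$ cross pairs.
- All nodes together contain at most $n^{O(\gamma)}S^\rho M$ close pairs, and at most $n^{o(1)}M$ in case 2.

Apart from checking pairs, a node spends $(Q+\tau^{-2})n^{o(1)}\le n^{O(\gamma)}$ time per point. One trial thus meets the claimed bounds with $n^{O(\gamma)}$ in place of $n^\varepsilon$. Performing $n^{O(\gamma)}$ independent trials gives the claimed recall. Taking $\gamma$ small enough completes the proof. ∎

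Algorithm 1 calls JOIN with $q=1$, with $\hat c$ in place of $c$, and with $S=n^{1+o(1)}/\sqrt w$ equal to the size bound in (I1).

### 5.3 Correctness

**Lemma 5.6.** *Suppose that $(x,y)$ represents $(a,b)$ in an index for $(F,R)$, and put $E_\lambda=\|\psi_\lambda(x)-\psi_\lambda(y)\|$.*

1. *For every $\lambda$, we have $\operatorname{dist}_d(a,b)\le(1+O(\eta))RE_\lambda+O(\eta)R$.*
2. *If $\sum_{f\in F}\operatorname{dist}^f(a,b)\le R$, then $E_\lambda\le1$ for some $\lambda$.*

*Proof.* Put $e_f=\|x_f-y_f\|/((1+\eta)R)$, so that $E_\lambda^2=\sum_fe_f^2/\lambda_f$. By Cauchy–Schwarz, $\sum_fe_f\le\sqrt{1+d\eta}\,E_\lambda$. With (I2), this gives the first claim.

For the second claim, (I2) gives $\sum_fe_f\le1$. Let $\lambda_f$ be the least multiple of $\eta$ greater than $e_f$. This is a weight vector, and $E_\lambda^2\le\sum_fe_f\le1$. ∎

Call a run *good* if $G$ is accurate and, in every round, every live pair of distance at most $R$ becomes a candidate.

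**Lemma 5.7.** *For any constant guess, a run is good with probability at least $1-n^{-3}$. A good run returns the top-$k$ motifs, and all its candidates have distance at most $(1+O(\eta))R_k$. Moreover, if a run has been good before a round of step 3 starts, then at that moment*
$$\text{every live pair has distance at least }R/(1+\eta),\quad\text{and}\quad R\le(1+\eta)R_k.\tag{7}$$

*Proof.* Suppose that $G$ is accurate. Step 2 then lists exactly the pairs of distance zero.

In a later round, consider a live pair of distance at most $R$ and its optimal set $F$. By (I3), all indices miss it with probability at most $n^{-6}$. If it is represented, Lemmas 5.6 and 5.5 make it a candidate except with probability $n^{-6}$. A union bound over the pairs, the $O(\log^2n)$ rounds, and the accuracy of $G$ gives the stated probability.

In a good run, SELECT$(R)$ performs exactly the greedy selection of Definition 3.1 up to distance $R$. Unless the run returns, no live pair of distance at most $R$ remains afterwards. Together with the definition of $R_{\min}$, this proves the first part of (7). The second part follows because the $k$-th motif is still live. Finally, the bound on the candidates follows from Lemma 5.6(1) with $E_\lambda\le1$. ∎

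### 5.4 Number of Distance Computations and Operations

**Theorem 5.8.** *Fix $D$ and $\varepsilon\in(0,1)$. Consider a series as in Section 3.1 with contrast $c\ge1+\varepsilon$, and let $\delta\in(0,1/2]$. Let $\nu<n$ be the number of pairs of distance at most $(1+\varepsilon/2)R_k$.*

*There is an algorithm that, without knowing $c$, returns all the top-$k$ motifs exactly with probability at least $1-\delta$. In expectation it performs $O(\nu+\log\frac1\delta)$ distance computations and*
$$O\left(n^{\varepsilon}\left(n+\Big(\frac n{\sqrt w}\Big)^{1+\frac1{2c^2-1}}\right)\log\frac1\delta\right)$$
*other operations. If $w\ge n^{1/c^2}$, the latter bound is $O(n^{1+\varepsilon}\log\frac1\delta)$.*

*Proof.* Let $\varepsilon'=\varepsilon/20$. We use the guesses $1+i\varepsilon'$ for $1\le i\le\lceil1/\varepsilon'^2\rceil$, and apply Lemma 5.5 with $\varepsilon'$.

**A run with the right guess.** Let $\hat c$ be the largest guess that is at most $c-\varepsilon'$. Either $\hat c\ge c-2\varepsilon'$ or $\hat c\ge1/\varepsilon'$. Since $\rho$ is 4-Lipschitz on $[1,\infty)$, in both cases $\rho(\hat c)\le\rho(c)+8\varepsilon'$.

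When $G$ is accurate, step 2 takes $n^{1+o(1)}$ operations, because fewer than $n$ pairs have distance zero. Now consider a round that starts while the run is still good.

Every cross pair represents some live pair. By (7) and Lemma 5.6(1), all cross pairs have $E_\lambda\ge1-O(\eta)$. Hence case 2 of Lemma 5.5 applies to every instance.

A cross pair with $E_\lambda<\hat c$ represents only pairs of distance at most
$$(\hat c+O(\eta))R_k<\bar R.$$
There are fewer than $n$ such pairs. By (I1), the values of $M$ over all calls to JOIN in the round sum to at most $n^{1+o(1)}$. The same bound covers the listing of candidates. The values of $N$ sum to at most $n^{1+o(1)}/\sqrt w$.

Adding the index construction and summing over rounds, the expected work in the rounds that start good is at most
$$W=O\Big(n^{\varepsilon/2}\big(n+(n/\sqrt w)^{1+\rho(c)}\big)\Big).$$
By Markov's inequality and Lemma 5.7, with probability at least $0.8$ this run is good and finishes within $10W$ operations.

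**The full algorithm.** For each guess, start $\Theta(\log(n/\delta))$ independent runs. Interleave all runs one operation at a time, and let them share a table of the distances already computed. Stop when more than half of the runs for one guess have returned the same answer, and output that answer. If this has not happened after $n^3$ operations per run, compare all pairs instead.

A wrong answer requires a majority of the runs for some guess not to be good. By a Chernoff bound, this has probability at most $\delta$. Likewise, except with probability $n^{-4}$, most runs for $\hat c$ return the correct answer within $10W<n^3$ operations each. Allowing $O(\log n)$ time per table access, the expected number of operations is $O(W\log(n/\delta)\log n)$, which is within the stated bound.

By Lemma 5.7, good runs request distances only among the $\nu$ pairs in the statement, and each of these is computed once. The other runs and the fallback contribute at most $n^2\big(O(\log(n/\delta))\,n^{-3}+n^{-4}\big)$ distance computations in expectation.

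Finally, $(n/\sqrt w)^{1+\rho}\le n$ holds exactly when $w\ge n^{2\rho/(1+\rho)}=n^{1/c^2}$. ∎

To obtain the total expected running time, add $O(w(\nu+\log\frac1\delta))$ for the distance computations. On inputs with many near-ties this term can be of order $nw$, so we do not claim almost linear total time for every exact instance. The bound of [8] counts only distance computations.

## 6 Extensions

### 6.1 A Gap in the Largest Selected Distance

**Theorem 6.1.** *Fix $D$, $c>1$ and $\varepsilon>0$, and let $\delta\in(0,1/2]$. Suppose that a series as in Section 3.1 satisfies (G) and that $c$ is given. Then the exact top-$k$ motifs can be found with probability at least $1-\delta$ using*
$$O\Big(n^{1+\varepsilon}(n/w)^{\frac1{2c^2-1}}\log\tfrac1\delta\Big)$$
*operations and distance computations. The value $r$ in (G) need not be known.*

*Proof.* We may assume $R_{\min}/c\le r\le2$, since moving $r$ to the nearest point of this interval preserves (G). Try all radii $R=(R_{\min}/c)(1+\eta)^i\le4$. One of them lies in $[r,(1+\eta)r]$. Choose a small constant $\varepsilon'>0$ with $\hat c=c-\varepsilon'>1$, and put $S=n^{1+\varepsilon'}/w$.

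For each $R$ and $F$, build $\lceil6\log n\rceil$ indices with all positions live, and divide their points by $(1+\eta)R$. Cut each side of each instance into as few groups of at most $S/2$ points as possible. Run JOIN, with $q=d$ and parameter $\hat c$, on every pair of opposite groups. By (I1), these subinstances have total size at most
$$n^{o(1)}\Big(\frac{n^2}{wS}+\frac n{\sqrt w}\Big)\le n^{1+o(1)}.$$
Collect the pairs represented by the reported cross pairs.

Suppose that $G$ is accurate and $R\in[r,(1+\eta)r]$. By (I2), (I3) and Lemma 5.5, all the top-$k$ motifs are collected with probability $1-o(1)$. A close cross pair represents only pairs with $\operatorname{dist}^{\max}_d\le(\hat c+O(\eta))r<cr$. By (G) and (I1), there are at most $n^{1+o(1)}$ close cross pairs. Case 1 of Lemma 5.5 therefore bounds the expected work for this radius by $n^{1+O(\varepsilon')}(n/w)^{\rho(c)}$.

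Abort the work on each radius when it exceeds ten times this bound. With probability at least $1/2$, all the motifs are still collected. Repeat the whole procedure $\lceil\log\frac1\delta\rceil$ times. Then compute the distances of all collected pairs and select greedily among them. By induction on the motifs, greedy selection from any set of pairs containing the top-$k$ motifs returns exactly those motifs. ∎

### 6.2 Approximate Motifs without a Contrast Assumption

**Theorem 6.2.** *Fix $D$, $c>1$ and $\beta\ge1$. Suppose that an algorithm takes two sets with $N$ points in total in $\mathbb R^m$ and runs in time $N^{\beta+o(1)}m^{O(1)}$. Suppose that, with constant probability, it finds a cross pair at distance at most $c$ whenever one at distance at most 1 exists.*

*Then, for any series as in Section 3.1, a pair of distance at most $(c+o(1))R_1$ can be found with probability $1-O(n^{-3})$ in total time*
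$$n^{o(1)}\Big(n+(n/\sqrt w)^{\beta}\Big).$$

*Proof.* If step 2 of Algorithm 1 finds a pair with equal keys, return it. Otherwise, run the rounds of step 3 without SELECT, replacing JOIN by $O(\log n)$ repetitions of the given algorithm. Stop at the first cross pair with $E_\lambda\le c$, and return any pair that it represents.

By (I3) and Lemma 5.6(2), with the stated probability $G$ is accurate and we stop at a radius $R\le(1+\eta)R_1$. By Lemma 5.6(1), the returned pair has distance at most $(c+O(\eta))R_1$.

No exact distance is computed. The time bound follows from Lemma 5.4, (I1), and the inequality $\sum_jN_j^\beta\le(\sum_jN_j)^\beta$ for the instance sizes $N_j$. ∎

The near neighbor structure of [4] has preprocessing time $O(mN^{1+\rho+o(1)})$ and query time $O(mN^{\rho+o(1)})$, so it gives $\beta=1+\rho(c)$. A $(c+o(1))$-approximate top motif can therefore be found in total time $n^{1+o(1)}$ whenever $w\ge n^{1/c^2}$. For $c=1+\epsilon$ with small $\epsilon$, the algorithm of [1] gives $\beta=2-\Omega(\epsilon^{1/3}/\log(1/\epsilon))$.

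## 7 Conclusions

For a constant number of dimensions and polynomially bounded integer values, searching the $n$ z-normalized windows of a series reduces to searching $n^{1+o(1)}/\sqrt w$ points. When the contrast is bounded away from 1 and $w\ge n^{1/c^2}$, this yields the exact top-$k$ motifs with almost linearly many operations and distance computations. We do not know whether $\sqrt w$ can be replaced by a larger power of $w$. We also have not addressed the user-specified memory limit that MOMENTI supports.
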